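# A Convexity-Free Proof of the SL0-LMS Performance Theorem and its Application to Sharp Parameter Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Niazadeh, Hamidi Ghalehjegh, Babaie-Zadeh and Jutten on the Smoothed $l_0$ Least Mean Square (SL0-LMS) channel estimator. The theorem states that, for white binary inputs, under the independence assumption and with suitably chosen parameters, the Mean Square Error (MSE) of SL0-LMS never exceeds that of LMS. The original proof relies on the local convexity of the penalty. We replace that argument by two termwise estimates, which need only $\exp(-y)\ge 1-y$, and we replace the random-matrix computation by the expansion of a single square. Like the original proof, ours uses a step size $\mu\le 1$, and we show that this implicit restriction cannot be dropped. The same argument then improves two constants in the theorem to their best possible values, uniformly over channel length and sparsity.

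*Keywords:* Sparse Channel Estimation, Adaptive Filters, Smoothed $l_0$ Norm, Mean Square Analysis

## 1. Introduction

Many communication channels have a long impulse response in which few taps are non-zero. The LMS algorithm [1] learns such a response from a training sequence, but takes no advantage of its sparsity. A common remedy is to add a term that pulls the estimated taps towards zero. Since this term also biases the active taps, one would like a guarantee that it does no harm overall.

Several guarantees of this kind are known for convex penalties. Chen, Gu and Hero [2, Theorem 1] gave an explicit range of regularization weights for which regularized LMS dominates LMS on white inputs. Di Lorenzo and Sayed [3] obtained steady-state comparisons for adaptive networks. The smoothed $l_0$ norm of Mohimani et al. [4] is not convex, but Niazadeh et al. [5, Theorem 2.1] proved a dominance theorem for it as well.¹ Their proof, which is the only earlier one we know, finds a cube on which the penalty is convex and then proceeds as in [2].

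In this work we show that convexity is not needed. Let $\mathbf w$ be the estimate, $\mathbf f$ the channel, $\alpha$ a bound on its number of active taps, and $g$ the penalty. Under the hypotheses of the theorem,

$$\mathbf w^T\nabla g(\mathbf w)\ge g(\mathbf w)\qquad\text{and}\qquad \mathbf f^T\nabla g(\mathbf w)\le\alpha ,$$

and both inequalities can be read off tap by tap. Their difference is all that the proof needs to know about $g$. We keep the outer scheme of [2, 5], namely a one-step comparison followed by induction. For the one-step computation we leave the scalar output error unexpanded, as is customary in energy arguments for adaptive filters [7].

The paper has two parts. Sect. 2 recalls the algorithms, states the theorem and compares the proofs. Sect. 3 derives the sharp constants, and is not needed for the first part. The proofs are collected in the Appendix and use no result from the cited works.

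¹ A corrigendum [6] to [5] has been published. Its text was not available to us, and our comments concern the 2012 text.

## 2. Adaptive Estimation of a Sparse Channel

Let $\mathbf f\in\mathbb R^M$ be a fixed channel with at most $\alpha$ non-zero taps, i.e. $\|\mathbf f\|_0\le\alpha$. At time $n$ the receiver knows the input vector $\mathbf u(n)\in\{\pm1\}^M$ and observes

$$d(n)=\mathbf f^T\mathbf u(n)+v(n), \tag{1}$$

where $v(n)$ is noise. In [5], $\mathbf u(n)$ consists of the last $M$ symbols of an i.i.d. equiprobable binary sequence, and $v(n)$ is Gaussian. We will use neither the shift structure nor Gaussianity.

### 2.1. Review of LMS and SL0-LMS

For a smoothness factor $\sigma_n>0$, the smoothed $l_0$ norm is

$$g_n(\mathbf w)=\sum_{i=0}^{M-1}\left(1-\exp\left(-\frac{w_i^2}{2\sigma_n^2}\right)\right). \tag{2}$$

SL0-LMS with step size $\mu$ and regularization weight $\rho_n$ is the recursion

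$$\mathbf w(n+1)=\mathbf w(n)+\mu e(n)\mathbf u(n)-\rho_n\nabla g_n(\mathbf w(n)),\qquad e(n)=d(n)-\mathbf w(n)^T\mathbf u(n). \tag{3}$$

The parameters $\sigma_n$ and $\rho_n$ are chosen as functions of $n$ and $\mathbf w(n)$.² Standard LMS is the case $\rho_n\equiv0$, and we denote its iterates by $\mathbf w'(n)$.

² They may also depend on other data, provided that the triple $(\mathbf w(n),\sigma_n,\rho_n)$ is independent of $(\mathbf u(n),v(n))$. One then conditions on this triple in the proof.

### 2.2. Performance Analysis of SL0-LMS

As in [5], we work under the *independence assumption*, a standard idealization in adaptive filtering. We need only the following form of it: for each $n$, the variables $\mathbf u(n),v(n),\mathbf w(n)$ are mutually independent, and so are $\mathbf u(n),v(n),\mathbf w'(n)$.

**Theorem 2.1** (Niazadeh et al. [5]). *Let each $\mathbf u(n)$ be uniform on $\{\pm1\}^M$, let each $v(n)$ have mean zero and variance $\sigma_v^2$, and let the independence assumption hold. Suppose that $\|\mathbf f\|_0\le\alpha$, that $\mathbf w(0)=\mathbf w'(0)$, and that both algorithms use the same step size $0<\mu\le1$. If at every iteration*

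$$\sigma_n\ge\max\{\|\mathbf w(n)\|_\infty,\ \|\mathbf f\|_\infty\} \tag{4}$$

*and*

$$0\le\rho_n\le\max\left\{0,\ 2(1-\mu)\frac{g_n(\mathbf w(n))-\alpha}{\|\nabla g_n(\mathbf w(n))\|_2^2}\right\}, \tag{5}$$

*then for every $n\ge0$*

$$E\{\|\mathbf w(n)-\mathbf f\|_2^2\}\le E\{\|\mathbf w'(n)-\mathbf f\|_2^2\}. \tag{6}$$

When the gradient vanishes, $\rho_n$ has no effect and we read the fraction in (5) as zero. The proof is given in the Appendix.

**Remark 1.** The restriction $\mu\le1$ is not written in the statement in [5]. It is used there in passing from Eq. (40) to Eq. (41), and it is implied by the stability range $\mu<2/(3M)$ considered there.

For every $\mu>1$ the statement is false. Take $M=\alpha=1$, $f=0$, $\sigma_v=0$ and $w(0)=\sigma_0=1$. Then (5) permits $\rho_0=(\mu-1)\exp(1/2)$, followed by $\rho_n=0$ for $n\ge1$. This gives $w'(n)=(1-\mu)^n$ but $w(n)=2(1-\mu)^n$ for all $n\ge1$. Adding i.i.d. noise raises both errors by the same amount.

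One could exclude this example by requiring $\rho_n=0$ whenever $g_n(\mathbf w(n))\le\alpha$, as in [5, Remark 2]. For $\mu>1$, condition (5) then forces $\rho_n\equiv0$, and the two algorithms coincide. So nothing is lost by assuming $\mu\le1$.

**Remark 2.** The proof in [5] constructs a convex region containing $\mathbf w(n)$ and $\mathbf f$, checks the Hessian of $g_n$ on it, applies the tangent-plane inequality, and compares $g_n(\mathbf f)$ with $\|\mathbf f\|_0$. These four steps are replaced by the single line (9) below, in which $g_n$ and its gradient are evaluated only at the current estimate. In addition, both [2] and [5] compute the second moment of the random matrix $\mathbf I-\mu\mathbf u\mathbf u^T$, and [5] does so within a six-term expansion. Our expansion (11) has three terms and does not involve that matrix.

**Remark 3.** The form of (5) comes from [2]. Up to the factor $2(1-\mu)$, its bound is Polyak's step length [8]. The deduction of (10) from a lower bound on $(\mathbf w-\mathbf f)^T\nabla g$ is the usual calculation for that step. Our contribution is the way this lower bound is obtained.

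## 3. Sharp Parameter Bounds for SL0-LMS

Since the two termwise estimates are separate, each can be optimized on its own. Define

$$c\triangleq1-\exp(-1/2)\approx0.393,\qquad \kappa\triangleq\frac{1-c}{c}\approx1.541 .$$

**Theorem 3.1.** *Under the remaining hypotheses of Theorem 2.1, the conclusion (6) still holds if (4) and (5) are relaxed to*

$$\sigma_n\ge\max\{\|\mathbf w(n)\|_\infty,\ c\|\mathbf f\|_\infty\}, \tag{7}$$

$$0\le\rho_n\le\max\left\{0,\ 2\kappa(1-\mu)\frac{g_n(\mathbf w(n))-\alpha}{\|\nabla g_n(\mathbf w(n))\|_2^2}\right\}. \tag{8}$$

*For each $0<\mu<1$, these constants are the best possible among constants independent of $M$ and $\alpha$: one can neither decrease $c$ in (7) nor increase $\kappa$ in (8).*

This proof is also in the Appendix.

**Remark 4.** Each summand of (2) is convex only for $|w_i|\le\sigma_n$, while (7) admits channel taps as large as $\sigma_n/c\approx2.54\,\sigma_n$. The termwise argument therefore applies even when the channel lies outside the region where the penalty is convex.

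## 4. Conclusion

Under the independence assumption and for $\mu\le1$, the SL0-LMS performance theorem follows from two termwise estimates and the expansion of one square. Optimizing the two estimates lowers the channel-dependent threshold for the smoothness factor by about 61% and widens the range of regularization weights by about 54%. Two questions are left for further research: whether a comparable guarantee holds without the independence assumption, and what can be guaranteed for the variant in [5] with a small fixed smoothness factor.

## Appendix

**Proof of Theorem 2.1.** Fix $n$ and omit it from the notation. Write $g$ and $\nabla g$ for the values at $\mathbf w$, and put $\mathbf x=\mathbf w-\mathbf f$ and $\mathbf p=\rho\nabla g$.

*The penalty.* Let $t_i=w_i/\sigma$ and $q_i=\exp(-t_i^2/2)$, so that $g=\sum_i(1-q_i)$ and $(\nabla g)_i=t_iq_i/\sigma$. By (4), $|t_i|\le1$ and $|f_i/\sigma|\le1$. Since $1\ge q_i\ge1-t_i^2/2\ge1/2$,

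$$\mathbf w^T\nabla g=\sum_i t_i^2q_i\ge\sum_i\frac{t_i^2}{2}\ge g,\qquad\quad \mathbf f^T\nabla g=\sum_{i:\,f_i\ne0}\frac{f_i}{\sigma}\,t_iq_i\le\alpha. \tag{9}$$

Hence $g-\alpha\le\mathbf x^T\nabla g$. If $\mathbf p\neq\mathbf 0$, then (5) gives $\|\mathbf p\|_2^2\le2(1-\mu)\rho(g-\alpha)$. As $\mu\le 1$, it follows that

$$\|\mathbf p\|_2^2\le2(1-\mu)\,\mathbf x^T\mathbf p, \tag{10}$$

which also holds if $\mathbf p=\mathbf 0$.

*The update.* By (1) and (3), $\mathbf w(n+1)-\mathbf f=(\mathbf x-\mathbf p)+\mu e\mathbf u$, where $e=v-\mathbf u^T\mathbf x$. Given $\mathbf w$, the noise and the entries of $\mathbf u$ are independent with mean zero, and $u_i^2=1$. So $E\{e\mathbf u\,|\,\mathbf w\}=-\mathbf x$, $E\{e^2|\,\mathbf w\}=\|\mathbf x\|_2^2+\sigma_v^2$ and $\|\mathbf u\|_2^2=M$. Therefore

$$\begin{aligned}E\{\|\mathbf w(n+1)-\mathbf f\|_2^2\,|\,\mathbf w\}&=\|\mathbf x-\mathbf p\|_2^2-2\mu\,\mathbf x^T(\mathbf x-\mathbf p)+M\mu^2(\|\mathbf x\|_2^2+\sigma_v^2)\\&=\lambda\|\mathbf x\|_2^2+M\mu^2\sigma_v^2+\left[\|\mathbf p\|_2^2-2(1-\mu)\,\mathbf x^T\mathbf p\right],\end{aligned} \tag{11}$$

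where $\lambda=(1-\mu)^2+(M-1)\mu^2\ge0$. The bracket is at most zero by (10), and it is zero for LMS. Thus the left and right sides $D_n$ and $D_n'$ of (6) satisfy

$$D_{n+1}\le\lambda D_n+M\mu^2\sigma_v^2,\qquad D'_{n+1}=\lambda D'_n+M\mu^2\sigma_v^2 .$$

Since $D_0=D_0'$, induction gives (6). ∎

**Proof of Theorem 3.1.** We keep the notation above and put $q=\exp(-1/2)=\kappa c$.

*Sufficiency.* By (7), $|t_i|\le1$ and $|f_i/\sigma|\le1/c$. Comparing power series term by term gives

$$\exp(t_i^2/2)-1\le t_i^2\left(\exp(1/2)-1\right)=t_i^2/\kappa,$$

so $t_i^2q_i\ge\kappa(1-q_i)$. Also $|t_i|\le(1+t_i^2)/2\le\exp((t_i^2-1)/2)$, so $|t_i|q_i\le q$. The two sums in (9) therefore satisfy

$$\mathbf w^T\nabla g\ge\kappa g,\qquad \mathbf f^T\nabla g\le\alpha q/c=\kappa\alpha .$$

Hence $\kappa(g-\alpha)\le\mathbf x^T\nabla g$, and (8) yields (10). The rest of the proof is unchanged.

*Sharpness.* Fix $0<\mu<1$, so that $\lambda>0$. Draw all input vectors and noise samples independently, so that the independence assumption holds exactly. Let $\mathbf f$ have $k$ taps equal to $b>0$ and the others zero, where $1\le k<cM$, and set $\alpha=k$. Start from the all-ones vector $\mathbf w(0)=\mathbf 1$ with $\sigma_0=1$. Then $g=cM>\alpha$ and $\nabla g=q\mathbf 1$ at time zero. For $n\ge1$, take $\rho_n=0$ and any $\sigma_n$ satisfying (4).

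The identity (11) does not depend on the parameter conditions, and it gives

$$D_n-D_n'=\lambda^{n-1}\rho_0\,q\left[\rho_0Mq-2(1-\mu)(M-kb)\right],\qquad n\ge1. \tag{12}$$

Suppose first that $c$ in (7) is replaced by some $c'<c$. Choose $k$ and $M$ with $c'<k/M<c$, and let $b=M/k$. Then $\sigma_0=1$ is admissible because $c'b<1$, and (8) permits some $\rho_0>0$. Since $M-kb=0$, the difference (12) is positive.

Suppose next that $\kappa$ in (8) is replaced by some $\kappa'>\kappa$. Take $k=b=1$, so that (7) holds, and choose the largest admissible weight,

$$\rho_0=\frac{2\kappa'(1-\mu)(cM-1)}{Mq^2}.$$

The bracket in (12) becomes

$$2(1-\mu)\left[\frac{\kappa'}{\kappa}\left(M-\frac1c\right)-(M-1)\right],$$

which is positive for large $M$. In both cases (6) fails for every $n\ge1$. ∎
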